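# Multi-Transmitter Coded Caching with Arbitrary File Popularity: Joint Delivery and One-Shot Linear Converses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fully connected network in which $K_T$ cache-aided transmitters serve $K$ users. The users are divided equally among $\Lambda$ popularity-agnostic Maddah-Ali–Niesen caches of normalized size $\gamma$. For this network, Lampiris et al. store popular files at more transmitters, serve one redundancy level at a time, and optimize the delay of the mean demand. We give a scheme that sends files of different redundancies in the same transmission, with no extra subpacketization, and we bound its expected delay under random demands.

We also prove converses. They keep the receiver caches fixed and cover all uncoded transmitter placements and all one-shot linear deliveries. Within this class, our scheme is optimal up to a factor of 90 for every popularity distribution and all parameters. If $\gamma\le1/2$ and the coding gain, the average redundancy and the normalized load tend to infinity, it is optimal up to a factor $1+2\gamma^2+o(1)$, and an explicit formula gives the optimum to this accuracy. On a family of networks with Zipf popularity and $\gamma\to0$, our expected delay is below the earlier optimized value by an unbounded factor.

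## I. Introduction

Coded caching, introduced by Maddah-Ali and Niesen [2], uses the receivers' caches as side information, so that one transmission serves many requests. With $K$ users that each store a fraction $\gamma$ of a library of $N$ files, it serves $K\gamma+1$ users at a time. To do so it cuts each file into $\binom K{K\gamma}$ subfiles.

*Finite files and transmitter-side redundancy.* When files are too short for this, one creates only $\Lambda$ different caches and gives each to $K/\Lambda$ users [3]. Lampiris and Elia [4] showed that transmitter cooperation then multiplies the coding gain. If every file is stored at $L\le K/\Lambda$ of the $K_T$ transmitters, the delay is $K(1-\gamma)/(L(1+\Lambda\gamma))$.

*Popularity-dependent redundancy.* Lampiris, Serbetci, Spyropoulos, Caire and Elia [1] let the redundancy depend on the file, keeping its average at most $L$. They broadcast $n_1$ files and divide the rest into sub-libraries $\mathcal B_q$ of total popularity $\pi_q$ and redundancy $L_q$. This gives the delay

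$$
n_1+\sum_{q\ge2}\frac{K\pi_q(1-\gamma)}{L_q(1+\Lambda\gamma)},\qquad 1\le L_q\le\min\Big\{K_T,\frac{K\pi_q}{\Lambda}\Big\}.\tag{1}
$$

Their Theorem 1 minimizes (1) over the $L_q$. When no bound on $L_q$ is active, the minimum is

$$
n_1+\frac{K(1-\gamma)}{1+\Lambda\gamma}\cdot\frac{\big(\sum_{q\ge2}\sqrt{\pi_q|\mathcal B_q|}\big)^2}{LN-n_1}.\tag{2}
$$

We know of no later improvement, and three issues remain. First, (1) is the delay of the mean demand, whereas an actual demand loads the caches unevenly. Second, the sub-libraries are served in turn, and Remark 1 of [1] poses their joint delivery as an open problem. Third, the performance bound in [1] comes from relaxing (1), so it says nothing about other delivery schemes.

*Known converses.* Naderializadeh, Maddah-Ali and Avestimehr [5] determined the worst-case one-shot linear performance within a factor of 2. Shared caches are treated in [6] for worst-case demands, and in [7] for randomly loaded caches on a single link. The expected delay is bounded from below in [8] for uniform popularity and transmitter caches only. Constant-factor results for arbitrary popularity, such as [9], concern a single link. None of these covers unequal redundancies together with random, possibly repeated, requests.

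### Current contribution: Joint delivery and its near-optimality

Let $T^\star$ be the optimal expected delay for the receiver caches of [1], over all uncoded transmitter placements and one-shot linear deliveries. The popularity distribution $(p_n)$ is arbitrary.

- We deliver files of different redundancies together (Lemma 1). This answers the question of [1] and removes the constraint $L_q\le K\pi_q/\Lambda$.
- We replace (1) by an explicit expression $(1-\gamma)\Phi$, in which a file stored at $\ell$ transmitters behaves as if it were stored at $\ell+Kp_n/\Lambda$. We always have $T^\star\ge(1-\gamma)\Phi/4$. For $\gamma\le1/2$, under heavy load and with $L,\Lambda\gamma\to\infty$, the expression determines $T^\star$ within a factor $1+2\gamma^2+o(1)$ (Theorems 1 and 3, Corollary 1).
- With no asymptotic assumption, a convex program gives a scheme whose expected delay is at most $90\,T^\star$ (Theorem 2).

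The scheme combines several known ideas. Zero-forcing inside groups with cache cancellation across groups is from [4], and rounds for unequal groups are from [6]. Serving leftover users by plain zero-forcing appears in [10] and the work it builds on. Sharing a beam among users with the same request is multigroup multicasting (see, e.g., [11]), and sending linear combinations of a single file appears in [12]. Our greedy rule is the one for bin packing with fragile objects [13].

*Paper outline.* Section II gives the model, and Section III the scheme and the placement problem. Section IV states the achievable delays and Section V the explicit converse. Section VI compares our delays with (1). The longer proofs are in the appendices.

## II. System Model & Notation

There are $K_T$ transmitters and $K$ users, all with one antenna. Every square submatrix of the channel matrix is invertible. Each transmitter stores $\gamma_TN$ files, where $\gamma_TN$ is an integer and $L\triangleq K_T\gamma_T\in[1,K_T]$. The requests $d_1,\dots,d_K$ are independent, with $\Pr\{d_k=n\}=p_n>0$.

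The users form $\Lambda$ groups $\mathcal G_1,\dots,\mathcal G_\Lambda$ of size $m=K/\Lambda$, and $t\triangleq\Lambda\gamma\in\{1,\dots,\Lambda-1\}$. File $W^n$ consists of $F_0=\binom\Lambda t$ equal subfiles $W^n_\tau$, indexed by the $t$-subsets $\tau\subset[\Lambda]$. Subfile $W^n_\tau$ is cached by the users in $\mathcal G(\tau)\triangleq\bigcup_{g\in\tau}\mathcal G_g$.

A *one-shot linear scheme* works as follows.

1. It may cut the subfiles further, so that each file has $P$ equal packets. Before the requests are known, each packet is stored uncoded at one or more transmitters. Their number is the packet's *redundancy*.
2. In each slot, of duration $1/P$, every transmitter sends a linear combination of its modulated packets.
3. A user may use a slot only if, after it subtracts its cached packets, its signal involves only its requested file. It must recover that file from the linear equations of the slots it uses.

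This class contains the one-shot delivery of [5] and also permits multicasting and coding within a file. As usual at high SNR, noise is neglected. We write $T$ for the total duration of the slots, and $T^\star$ for the infimum of $\mathbb E\,T$ over the class.

*Notation.* We set $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and

$$
s=t+1,\qquad \rho=\Lambda/s\ge1,\qquad \mu_n=mp_n,
$$

so that $Kp_n=s\rho\mu_n$. The number of users that request $d_k$, counting $k$ itself, is $a_k$ in the group of $k$ and $\bar a_k$ in the whole network.

## III. Caching and Delivery Policies & Main Problem

### A. Caching and delivery policies

*1) Transmitter-side caching policy.* Call $\boldsymbol\ell\in[K_T]^N$ *feasible* if $\sum_n\ell_n\le LN$. As in [1], we go around the transmitters cyclically and store all of $W^n$ at the next $\ell_n$ of them. No transmitter receives more than $\gamma_TN$ files.

*2) Content delivery policy.* A set $E$ of users is a *batch* if, for each $k\in E$, fewer than $\ell_{d_k}$ users of $E$ request a file other than $d_k$. We partition the users into $z_0$ *common* batches and, for each $g\in[\Lambda]$, $z_g$ *local* batches contained in $\mathcal G_g$.

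**Lemma 1.** *Every such partition can be served with $P=F_0$ and delay*

$$
T=(1-\gamma)\Big(z_0+\rho\binom\Lambda s^{-1}\sum_{S\subseteq[\Lambda],\,|S|=s}\ \max_{g\in S}z_g\Big).\tag{3}
$$

*Proof.* Let file $n$ be requested in batch $E$. Restricted to the transmitters that store $W^n$, any $\ell_n$ or fewer channel vectors are linearly independent. Hence a generic precoder on these transmitters, among those that vanish at the users of $E$ not requesting $n$, is nonzero at all users of $E$ requesting $n$. We use these precoders.

A common batch gets $(1-\gamma)F_0$ slots. For each of its files we send $(1-\gamma)F_0$ combinations of the subfiles, given by a Vandermonde matrix with $F_0$ distinct nodes. Each user of the batch sees only its own file and solves for its missing subfiles.

The local batches get one slot for each $s$-set $S$ and each $i\le\max_{g\in S}z_g$. In that slot we send $W^n_{S\setminus\{g\}}$ for every $g\in S$ with $z_g\ge i$ and every file $n$ of the $i$-th batch of $\mathcal G_g$. A user of this batch caches everything sent to the other groups, and the precoders remove the remaining interference. As $S$ varies, it obtains all its missing subfiles. Finally, $\binom\Lambda s/F_0=(1-\gamma)\rho$. ∎

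**Example 1.** Let $\Lambda=m=K_T=2$ and $t=1$. Suppose that $\mathcal G_1$ requests two files of redundancy 2, and $\mathcal G_2$ two files of redundancy 1. Serving the two levels in turn takes $\frac12+1$. Lemma 1 with $(z_0,z_1,z_2)=(0,1,2)$ takes 1.

To form batches from a set $U$ of users we use the *greedy rule*. Sort $U$ by increasing $\ell_{d_k}$. If $k$ is the first remaining user, remove the first $\ell_{d_k}$ remaining users (or all, if fewer remain) as a batch, and repeat.

**Lemma 2.** *The number of greedy batches is*

*(a) at most $1+\ln K_T+\sum_{k\in U}1/\ell_{d_k}$;*

*(b) at most $2\sum_E\beta_E$, for any weights $\beta_E\ge0$ on sets of users such that $\sum_{E\ni k}\beta_E\min\{1,\ell_{d_k}/|E|\}\ge1$ for all $k\in U$.*

*Proof.* See Appendix A. ∎

### B. Main optimization problem

We charge file $n$, when it has redundancy $\ell$, the cost

$$
f_n(\ell)=\min\Big\{1,\frac{Kp_n}{(1+\Lambda\gamma)(\ell+Kp_n/\Lambda)}\Big\}=\min\Big\{1,\frac{\rho\mu_n}{\ell+\mu_n}\Big\}.
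$$

The first term corresponds to a common batch holding all requests for the file. The second reflects that a local batch can hold about $\ell+\mu_n$ users, because the file need not be nulled at the users who want it.

**Problem 1.** Let $x_{n,\ell}\ge0$ be the fraction of file $n$ with redundancy $\ell\in[K_T]$. Find

$$
\Phi=\min\sum_{n,\ell}x_{n,\ell}f_n(\ell)\quad\text{s.t.}\quad\sum_\ell x_{n,\ell}=1\ \ \forall n,\qquad\sum_{n,\ell}\ell\,x_{n,\ell}\le LN.
$$

## IV. Optimizing the Placement

### A. Optimizing the cache redundancies

Linear programming duality reduces Problem 1 to a concave problem in one variable:

$$
\Phi=\max_{\lambda\ge0}\Big\{\sum_nu_n-\lambda(L-1)N\Big\},\qquad u_n=\min_{\ell\in[K_T]}\{f_n(\ell)+\lambda(\ell-1)\}.\tag{4}
$$

The problem has $N+1$ constraints, so a basic optimal solution splits at most one file. Giving that file redundancy 1 yields a feasible $\boldsymbol\ell$ with

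$$
\sum_nf_n(\ell_n)\le\Phi+1.\tag{5}
$$

We call a sequence of networks *heavily loaded* if the normalized load $\Phi/(\rho\ln(esK_T))$ tends to infinity. All parameters, including the popularity distribution, may vary along the sequence.

**Theorem 1.** *The scheme of Section III achieves the following with $F_0$ packets per file.*

*(a) For all parameters and every integer $J\ge1$,*

$$
\mathbb E\,T\le(1-\gamma)\Big[\Big(1+\frac1J\Big)\Big(1+\frac1\rho\Big)(\Phi+1)+2J\rho\ln(esK_T)\Big].
$$

*(b) Along every heavily loaded sequence with $L\to\infty$,*

$$
\mathbb E\,T\le\Big(1+\frac2{\rho^2}+o(1)\Big)(1-\gamma)\Phi.
$$

*Proof.* See Appendix B. ∎

**Remark 1.** The cost $(1-\gamma)f_n(\ell)$ is strictly below both costs that (1) can assign to the file, namely $1$ and $Kp_n(1-\gamma)/(s\ell)$. To compare with (2), broadcast the first $n_1$ files, and ignore integrality and the bounds on $\ell_n$ for the others. By Cauchy–Schwarz, the best allocation has $\ell_n+\mu_n\propto\sqrt{p_n}$ and costs

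$$
(1-\gamma)n_1+\frac{K(1-\gamma)}{1+\Lambda\gamma}\cdot\frac{\big(\sum_{n>n_1}\sqrt{p_n}\big)^2}{LN-n_1+\frac K\Lambda\sum_{n>n_1}p_n}.
$$

Thus repeated requests act as extra transmitter memory.

### B. A placement for arbitrary parameters

At light load, batches can be partly empty, which $\Phi$ does not account for. We therefore optimize a fractional version of the batching itself. For a nonempty set $E$ of users, let $c(E)=1$ if all its users request the same file. Otherwise call $E$ *mixed* and let $c(E)=|E|$.

**Problem 2.** For a real vector $\mathbf L\in[1,K_T]^N$ and a demand $\mathbf d$, take nonnegative variables $z$, $x_{0,E}$ for $E\subseteq[K]$, and $x_{g,E}$ for $E\subseteq\mathcal G_g$. Let

$$
\begin{aligned}
V(\mathbf L,\mathbf d)=\min\ &\sum_Ex_{0,E}+\rho z\\
\text{s.t. }&\sum_Ex_{g,E}\le z&&\forall g\in[\Lambda],\\
&\sum_{g\ge0}\sum_{E\ni k}x_{g,E}=1,\quad\sum_{g\ge0}\sum_{E\ni k}c(E)\,x_{g,E}\le L_{d_k}&&\forall k\in[K].
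\end{aligned}
$$

Find $V^\star=\min\mathbb E\,V(\mathbf L,\mathbf d)$ subject to $\sum_nL_n\le LN$.

This problem is convex in $\mathbf L$, since $\mathbf L$ enters only the right-hand side of a linear program.

**Theorem 2.** *For all parameters and every popularity distribution,*

$$
\tfrac2{15}(1-\gamma)V^\star\le T^\star\le12(1-\gamma)V^\star.
$$

*The scheme of Section III meets the upper bound with $F_0$ packets per file and $\ell_n=\lfloor L_n\rfloor$, where $\mathbf L$ solves Problem 2. Its expected delay is therefore at most $90\,T^\star$.*

*Proof.* See Appendix C. ∎

**Remark 2.** For every $\varepsilon>0$, a placement with ratio $90+\varepsilon$ can be found with high probability in polynomial time, and the batches for each demand can be computed in polynomial time (Appendix C).

## V. Performance Analysis

Our converses rest on the null-counting argument of [5], extended to repeated requests and to coding within a file. Call a user together with one of its missing requested packets a *pair*.

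**Lemma 3.** *For every one-shot linear scheme and every demand, the pairs can be assigned to slots with the following properties. Each user appears at most once per slot. If user $k$ appears with a packet of index $\tau_k$ and redundancy $r_k$, then at most $r_k-1$ users appearing in that slot lie outside $\mathcal G(\tau_k)$ and request a file other than $d_k$.*

*Proof.* The equations that user $k$ collects have full column rank in its missing packets. Take an invertible square submatrix containing all columns, and a nonzero term of its determinant. This assigns the missing packets to distinct slots used by $k$, each with a nonzero coefficient.

In its assigned slot, a packet therefore has a nonzero precoder supported on $r_k$ transmitters. The precoder must vanish at every user that uses the slot, requests another file and does not cache the packet. It cannot vanish at $r_k$ users, because the corresponding channel submatrix is invertible. ∎

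We use two consequences. Let $A$ be any nonempty subset of the users appearing in a slot. Since $k\notin\mathcal G(\tau_k)$,

$$
|A\cap\mathcal G_g|\le r_k-1+a_k\qquad\text{for all }k\in A\cap\mathcal G_g.\tag{6}
$$

Next, choose as *leader* of $A$ a user $k_0\in A$ whose packet has the smallest redundancy $r_0$, and let $\tau_0$ be that packet's index. Then

$$
A\setminus\mathcal G(\tau_0)=A'\sqcup A'',\quad\text{where all of }A'\text{ request }d_{k_0}\text{ and }|A''|\le r_0-1.\tag{7}
$$

**Theorem 3.** *For every popularity distribution, the one-shot linear optimum satisfies:*

*(a) $T^\star\ge\frac14(1-\gamma)\Phi$ for all parameters;*

*(b) $T^\star\ge(1-19\delta^{1/3})(1-\gamma)\Phi$ if $\gamma\le\frac12$ and $L>1$, where $\delta=\frac1{L-1}+\frac1s$.*

*Proof.* See Appendix D. ∎

**Corollary 1.** *Along every heavily loaded sequence with $\gamma\le1/2$, $L\to\infty$ and $\Lambda\gamma\to\infty$,*

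$$
1-o(1)\le\frac{T^\star}{(1-\gamma)\Phi}\le1+2\gamma^2+o(1),
$$

*and our scheme meets the upper bound. If also $\gamma\to0$, the ratio tends to 1.*

*Proof.* Combine Theorems 1(b) and 3(b), using $1/\rho=\gamma+1/\Lambda$. ∎

For $\gamma=0.1$ the limiting gap is at most 2%. When repeated requests are rare, the gap vanishes even for fixed $L$ and $\Lambda$.

**Corollary 2.** *Fix $\Lambda$, $t$ and $K_T$, and let $K\to\infty$ with $\kappa\triangleq\sum_np_n\min\{1,Kp_n\}\to0$. Then*

$$
T^\star\sim(1-\gamma)\Phi\sim\frac{K(1-\gamma)}{1+\Lambda\gamma}\ \min_{\boldsymbol\ell\text{ feasible}}\ \sum_n\frac{p_n}{\ell_n}.
$$

*Proof.* See Appendix D. ∎

The last expression is the square-root bound of [1] with the constraints $\ell_n\in[K_T]$ retained. In this regime it is therefore the limit of all one-shot linear schemes.

## VI. Numerical Evaluation

The figures below are proved bounds, not simulations. Since $L_q\le K\pi_q/\Lambda$, each summand of (1) is at least $(1-\gamma)\rho$. However it is optimized, (1) is thus at least

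$$
\min\{N,(1-\gamma)\rho\}.\tag{8}
$$

Suppose we use only common batches: one for each of the first $n_1$ files, and greedy batches for the other requests. Lemmas 1 and 2(a) give

$$
\mathbb E\,T\le(1-\gamma)\Big(n_1+1+\ln K_T+K\sum_{n>n_1}\frac{p_n}{\ell_n}\Big).\tag{9}
$$

This bound does not need equal group sizes.

*Scenario 1: a network from [1].* The second scenario of [1] has $N=3000$, $K_T=20$, $L=2$, $\gamma=1/50$ and $\Lambda=150$. Take $K=2000$, $p_n\propto n^{-2}$, $n_1=8$, and the following placement, which uses 5848 of the 6000 available copies.

| Files | 1–8 | 9–50 | 51–150 | 151–400 | 401–1000 | 1001–3000 |
|---|---|---|---|---|---|---|
| $\ell_n$ | 1 | 20 | 8 | 4 | 2 | 1 |

Using $n^{-2}\le\frac1{n-1/2}-\frac1{n+1/2}$, the last term in the parentheses of (9) is below 11. Hence $\mathbb E\,T<22.6$, while (8) equals $36.75$.

*Scenario 2: an unbounded gain.* For an integer $z\ge2$, let $p_n\propto n^{-2}$, $N=K=z^3$, $K_T=z$, $L=2$, $\Lambda=z^2$ and $t=1$. Take $n_1=z$, with $\ell_n=z$ for $z<n\le z^2$ and $\ell_n=1$ otherwise. Since $\sum_{n>a}p_n\le1/a$, (9) is at most $(1-\gamma)(3z+1+\ln z)$. In contrast, (8) equals $(1-\gamma)z^2/2$.

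*Scenario 3: a gain at heavy load.* Fix $\Lambda$ and $t$ with $\rho>2$. Take uniform popularity, $K_T=L\to\infty$, $N=\Lambda L$ and $K=sLN$. Every file contributes at least $1-\gamma$ to (1), whereas $\Phi=N\rho/(\rho+1)$. By Theorem 1(b), the ratio of our expected delay to (1) is at most $\frac{\rho^2+2}{\rho^2+\rho}+o(1)$, and this constant is less than 1.

## VII. Final Remarks and Conclusions

For the receiver caches of [1], uncoded transmitter placement and one-shot linear delivery, we have determined the optimal expected delay within a universal constant for every popularity distribution. In large, heavily loaded networks with $\gamma\le1/2$, the factor is $1+2\gamma^2+o(1)$. The large gains over (1) in Section VI occur at light load and come from common batches. The gain exhibited at heavy load is modest and comes from repeated requests inside a group.

We have not optimized the constants, and Theorem 3(b) is informative only for very large $L$ and $\Lambda\gamma$. Our converses do not cover other receiver placements, or interference alignment over symbol extensions, which can outperform one-shot schemes [15].

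## Appendix A: Proof of Lemma 2

Let there be $Z\ge1$ batches, and let $\sigma_i$ be the value of $\ell_{d_k}$ for the first user of batch $i$.

(a) For $i<Z$, batch $i$ has $\sigma_i$ users, each with $\ell_{d_k}\le\sigma_{i+1}$. Using $x\ge1+\ln x$,

$$
\sum_{k\in U}\frac1{\ell_{d_k}}\ge\sum_{i<Z}\frac{\sigma_i}{\sigma_{i+1}}\ge Z-1-\ln K_T.
$$

(b) Let block 0 consist of the first user, and put $\sigma_0=1$. For $1\le i<Z$, let block $i$ consist of the $\sigma_i$ users that follow the first user of batch $i$. Give the users of block $i$ weight $\omega_k=1/\sigma_i$, and all others weight 0. The total weight is $Z$, and $\ell_{d_k}\le\sigma_{i+1}$ on block $i$.

Fix $E$, and let $\Delta_i=\min\{\sigma_{i+1},|E|\}-\min\{\sigma_i,|E|\}\ge0$. For $k$ in block $i$,

$$
\omega_k\min\Big\{1,\frac{\ell_{d_k}}{|E|}\Big\}\le\frac{\min\{\sigma_{i+1},|E|\}}{\sigma_i|E|}\le\frac1{|E|}+\frac{\Delta_i}{\sigma_i|E|}.
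$$

The sum of the left side over $k\in E$ is therefore at most $1+\sum_i\Delta_i/|E|\le2$. Multiplying by $\beta_E$ and summing over $E$ gives $Z\le2\sum_E\beta_E$. ∎

## Appendix B: Proof of Theorem 1

Put $\varepsilon=1/J$. Fix a feasible $\boldsymbol\ell$ and let $y_n=\ell_n/\mu_n$, so that $f_n(\ell_n)=\min\{1,\rho/(y_n+1)\}$. Choose disjoint sets $B,C\subseteq[N]$ such that $j_n\triangleq\lceil y_n\rceil\le J$ on $C$, and put $\nu=\sum_{n\notin B}1/y_n$. We first show that the scheme achieves

$$
\frac{\mathbb E\,T}{1-\gamma}\le|B|+(1+\varepsilon)\rho\nu-\rho\sum_{n\in C}\Big[\frac1{j_n(j_n+1)}-\frac{1+\sqrt{\mu_n}}{\ell_n}\Big]+2J\rho\ln(esK_T).\tag{10}
$$

*The batches.* Each requested file of $B$ gets one common batch.

For each $j\le J$, list the files of $C$ with $j_n=j$ by increasing $\ell_n$, and cut the list into bundles of $j+1$ files. The last bundle may be shorter. In total there are at most $J+\sum_{n\in C}1/(j_n+1)$ bundles.

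In a bundle whose smallest redundancy is $\underline\ell$, give each file the quota $h_n=\lfloor(\underline\ell-1)/j\rfloor$. Set $h_n=0$ outside $C$. Let $a_{g,n}$ be the number of requests for $n$ in $\mathcal G_g$. For each group and bundle, take $\min\{a_{g,n},h_n\}$ requesters of each file of the bundle. They form a local batch, since $jh_n\le\underline\ell-1$.

Pack the remaining users of each group greedily. By Lemma 2(a),

$$
z_g\le J+\sum_{n\in C}\frac1{j_n+1}+1+\ln K_T+Y_g,\qquad Y_g=\sum_{n\notin B}\frac{(a_{g,n}-h_n)^+}{\ell_n}.\tag{11}
$$

*The mean of $Y_g$.* For $n\in C$ we have $\underline\ell/j_n-1\le h_n\le\mu_n$. Also $\mathbb E|a_{g,n}-\mu_n|\le\sqrt{\mu_n}$. Hence

$$
\frac{\mathbb E(a_{g,n}-h_n)^+}{\ell_n}\le\frac1{y_n}-\frac1{j_n}+\frac{1+\sqrt{\mu_n}}{\ell_n}+\frac{1-\underline\ell/\ell_n}{j_n}.
$$

In a bundle whose largest redundancy is $\overline\ell$, the last term is nonzero for at most $j$ files, so it sums to at most $\ln(\overline\ell/\underline\ell)$. For each $j$ these logarithms add up to at most $\ln K_T$. Thus

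$$
\mathbb EY_g\le\nu-\sum_{n\in C}\Big[\frac1{j_n}-\frac{1+\sqrt{\mu_n}}{\ell_n}\Big]+J\ln K_T.\tag{12}
$$

*The maximum over groups.* Adding a request for $n$ raises $Y_g$ by an amount between 0 and $\mathbf 1\{n\notin B\}/\ell_n$. Reveal the $m$ requests of the group one at a time. Let $\phi_i\in[0,1]$ be the conditional expectation, given the first $i$ requests, of the difference between $Y_g$ and its value with request $i$ deleted.

The $i$-th Doob increment of $Y_g$ is $\phi_i-\mathbb E[\phi_i\mid\text{past}]$, and $\mathbb E[\phi_i\mid\text{past}]\le\nu/m$. Since $e^{\varepsilon\phi}\le1+(\varepsilon+\varepsilon^2)\phi$ on $[0,1]$, we get $\mathbb Ee^{\varepsilon(Y_g-\mathbb EY_g)}\le e^{\varepsilon^2\nu}$. Jensen's inequality then gives, for $|S|=s$,

$$
\mathbb E\max_{g\in S}Y_g\le\mathbb EY_1+\varepsilon\nu+J\ln s.\tag{13}
$$

Substituting (11)–(13) into (3) proves (10).

*Part (a).* Take $\boldsymbol\ell$ from (5), $B=\{n:y_n\le\rho\}$ and $C=\emptyset$. Then $|B|+\rho\nu=\sum_n\min\{1,\rho/y_n\}$. Considering $y_n\le\rho$ and $y_n>\rho$ separately shows that each term is at most $(1+1/\rho)f_n(\ell_n)$.

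*Part (b).* Fix $J\ge2$. Replace each $\ell_n$ from (5) by $\lfloor(1-\varepsilon)\ell_n+\varepsilon L\rfloor$. The new vector is feasible. Once $\varepsilon L\ge1$, it satisfies

$$
\ell_n\ge\varepsilon L-1,\qquad\sum_nf_n(\ell_n)\le\frac{\Phi+1}{1-\varepsilon}.
$$

Write $f_n=f_n(\ell_n)$ for the new vector, and take

$$
B=\{n:y_n(y_n+2)\le\rho^2\},\qquad C=\{n\notin B:y_n\le J\}.
$$

For $n\in B$ we have $f_n\ge\rho/\sqrt{\rho^2+1}$, so $1\le(1+2/\rho^2)f_n$.

For $n\notin B$ we have $f_n=\rho/(y_n+1)$ and $y_n>\sqrt2-1$, so $\rho/y_n\le4f_n$. If also $n\notin C$, then $\rho/y_n\le(1+\varepsilon)f_n$.

For $n\in C$ we have $j_n<y_n+1$, so

$$
\frac\rho{y_n}-\frac\rho{j_n(j_n+1)}\le\frac\rho{y_n}-\frac\rho{(y_n+1)(y_n+2)}=f_n\Big(1+\frac2{y_n(y_n+2)}\Big)\le f_n\Big(1+\frac2{\rho^2}\Big).
$$

Moreover $\mu_n\ge\varepsilon(\varepsilon L-1)$ on $C$. Hence $\rho(1+\sqrt{\mu_n})/\ell_n\le4f_n(1+\sqrt{\mu_n})/\mu_n=o(f_n)$, uniformly in $n\in C$.

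The right side of (10) is therefore at most

$$
\Big(1+\frac2{\rho^2}+5\varepsilon+o(1)\Big)\frac{\Phi+1}{1-\varepsilon}+2J\rho\ln(esK_T).
$$

Under heavy load, $\Phi\to\infty$ and the last term is $o(\Phi)$. Since $J$ is arbitrary, (b) follows. ∎

## Appendix C: Proofs of Theorem 2 and Remark 2

### 1) Achievability

We round in the spirit of the filtering method of [14]. Let $\ell_n=\lfloor L_n\rfloor$, so that $L_n<2\ell_n$, and let $(x,z)$ attain $V(\mathbf L,\mathbf d)$. Since $\min\{1,\ell/c\}\ge1-c/(4\ell)$, every user $k$ has

$$
\sum_{g\ge0}\sum_{E\ni k}x_{g,E}\min\{1,\ell_{d_k}/c(E)\}\ge\tfrac12.
$$

Split this sum into four parts, according to whether $g$ is 0 or the group of $k$, and whether $E$ is mixed. Either an unmixed part is at least $1/12$ or a mixed part is at least $1/6$. Assign $k$ to such a part.

Fix $g\ge0$. The users assigned to its unmixed part form one batch per file. Each of these files has $x_g$-mass at least $1/12$ on its own unmixed sets. The users assigned to its mixed part are packed greedily, and Lemma 2(b) applies with $\beta_E=6x_{g,E}$ on mixed sets. Thus $z_g\le12\sum_Ex_{g,E}$ for every $g\ge0$, and (3) gives $T\le12(1-\gamma)V(\mathbf L,\mathbf d)$.

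### 2) Converse

Take any one-shot linear scheme, and let $L_n$ be the average redundancy of the packets of file $n$. Then $\mathbf L$ is feasible for Problem 2. Fix $\mathbf d$. By duality there are real $w_k$ and nonnegative $\eta_k,v_g$ with

$$
V(\mathbf L,\mathbf d)=\sum_k(w_k-\eta_kL_{d_k}),\qquad\sum_gv_g\le\rho,
$$

$$
\sum_{k\in E}(w_k-\eta_kc(E))\le\begin{cases}1&\text{for all }E\subseteq[K],\\ v_g&\text{for all }E\subseteq\mathcal G_g.\end{cases}\tag{14}
$$

Write $v(\tau)=\sum_{g\in\tau}v_g$ and $\mathcal K_+=\{k:w_k\ge\eta_kL_{d_k}\}$.

Let $\psi$ be a uniformly random permutation of the groups, acting on users by preserving their positions within groups. Let $\mathbf d^\psi$ be the demand in which user $\psi(k)$ requests $d_k$. In the delivery for $\mathbf d^\psi$, rename user $\psi(k)$ as $k$ and index $\tau$ as $\psi^{-1}(\tau)$. Lemma 3 still holds after this renaming. Each packet keeps its redundancy, and its renamed index is a uniformly random $t$-set.

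Fix $\theta\ge0$. Count only the pairs with $k\in\mathcal K_+$ whose renamed index has $v(\tau)\le\theta$. Give such a pair the weight $w_k-\eta_kr$, where $r$ is its packet's redundancy.

Let $A$ be the set of counted users in a slot. If $A$ is nonempty, apply (7). Each nonempty $E\in\{A',A''\}$ has $c(E)\le r_k$ for all $k\in E$, so by (14) its weight is at most 1.

For each $g\in\tau_0$ with $A\cap\mathcal G_g\neq\emptyset$, apply (7) again to $A\cap\mathcal G_g$. The index of this set's leader does not contain $g$, so the whole set splits into two parts, each of weight at most $v_g$. The slot thus has weight at most $2+2v(\tau_0)\le2(1+\theta)$.

Sum over slots, divide by $P$ and average over $\psi$. With $\tau$ a uniform $t$-set, this gives

$$
\sum_{k\in\mathcal K_+}(w_k-\eta_kL_{d_k})\Pr\{k\notin\mathcal G(\tau),\ v(\tau)\le\theta\}\le2(1+\theta)\,\mathbb E_\psi T(\mathbf d^\psi).\tag{15}
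$$

We have $\Pr\{k\notin\mathcal G(\tau)\}=1-\gamma$ and $\mathbb E[v(\tau)\mid k\notin\mathcal G(\tau)]\le t\rho/(\Lambda-1)\le1$. The integral over $\theta\in[0,3]$ of the probability in (15) is therefore

$$
(1-\gamma)\,\mathbb E\big[(3-v(\tau))^+\mid k\notin\mathcal G(\tau)\big]\ge2(1-\gamma).
$$

Integrating (15) gives $2(1-\gamma)V(\mathbf L,\mathbf d)\le15\,\mathbb E_\psi T(\mathbf d^\psi)$. Since $\mathbf d^\psi$ and $\mathbf d$ have the same distribution, averaging over $\mathbf d$ proves the lower bound. ∎

### 3) Computation

We have $1\le V\le K$ and $|V(\mathbf L,\mathbf d)-V(\mathbf L',\mathbf d)|\le K\|\mathbf L-\mathbf L'\|_\infty$. To see the latter, suppose $L_{d_k}$ drops by $\zeta$. Remove $k$ from mixed sets of total mass $\zeta$ (or from all of them, if their mass is smaller), and cover it by a common singleton instead. This restores its constraint at cost at most $\zeta$, and it does not raise any $c(E)$.

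We now use sample averaging [16]. Apply Hoeffding's inequality at each point of a grid of mesh $\varepsilon/K$ in $[1,K_T]^N$. A number of sampled demands polynomial in $K$, $N$, $\log K_T$ and $1/\varepsilon$ then approximates $\mathbb EV(\mathbf L,\mathbf d)$ within $O(\varepsilon)$, uniformly in $\mathbf L$, with high probability.

Both the sampled problem and $V(\mathbf L,\mathbf d)$ are linear programs with polynomially many constraints. Their dual constraints (14) can be separated efficiently. For unmixed sets, add up the positive values of $w_k-\eta_k$ for each file. For sets of size $i$, add up the $i$ largest values of $w_k-i\eta_k$. The ellipsoid method [17] therefore solves both programs in polynomial time. ∎

## Appendix D: Proofs of Section V

Fix a one-shot linear scheme, and let $x_{n,\ell}$ be the fraction of the packets of file $n$ that have redundancy $\ell$. Then $x$ is feasible for Problem 1. In both parts of Theorem 3 we give weights to the pairs and bound the weight of a slot.

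### 1) Proof of Theorem 3(a)

Let $\theta>0$. Give a pair with user $k$ and redundancy $r$ the weight

$$
\omega=\frac1{s(r-1+a_k)+(\bar a_k-1)/\theta}.
$$

Apply (7) to all users appearing in a slot. By (6), each of the $t$ groups in $\tau_0$ has weight at most $1/s$. The set $A''\cup\{k_0\}$ has at most $r_0$ users, each of weight at most $1/(sr_0)$. The set $A'\setminus\{k_0\}$ has at most $\bar a_{k_0}-1$ users, so its weight is at most $\theta$. The slot thus has weight at most $1+\theta$.

Given $d_k=n$, the means of $a_k-1$ and $\bar a_k-1$ are at most $\mu_n$ and $Kp_n$. Every packet is absent from the caches of exactly $K(1-\gamma)$ users. Jensen's inequality gives

$$
\mathbb E\,T\ge\frac{1-\gamma}{1+\theta}\sum_{n,\ell}x_{n,\ell}\,\frac{Kp_n}{s(\ell+\mu_n)+Kp_n/\theta}.\tag{16}
$$

For $\theta=1$ the last fraction is at least $f_n(\ell)/2$. ∎

### 2) Proof of Theorem 3(b)

Put $\varepsilon=\delta^{1/3}$. We may assume $\varepsilon<1/19$. Let $\lambda$ and $u_n\in(0,1]$ be optimal in (4), and set

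$$
R=\min\{1/\lambda,K_T-1\},\qquad b_n=\rho\mu_n/u_n\ge1,
$$

with $1/0=\infty$. Since $\lambda(L-1)N\le\sum_nu_n\le N$, we have $R\ge L-1$. Substituting $\ell=1+\lfloor u_nR/2\rfloor\le K_T$ in (4) gives $u_n\le\rho\mu_n/\ell+u_n/2$. Hence

$$
b_n\ge\ell/2\ge u_nR/4.\tag{17}
$$

*The weights.* Call a user $k$ with $d_k=n$ *typical* if

$$
a_k-1\le\mu_n+\varepsilon b_n\quad\text{and}\quad\bar a_k-1\le Kp_n+\varepsilon sb_n.
$$

By Chebyshev's inequality and (17), given $d_k=n$ this fails with probability at most

$$
\frac{u_n}{\varepsilon^2b_n}\Big(\frac1\rho+\frac1s\Big)\le\frac8{\varepsilon^2R}\le8\varepsilon.
$$

A pair with a typical user, file $n$ and redundancy $r$ gets the weight

$$
\omega=\frac{(u_n-\lambda(r-1))^+}{Kp_n}\le\min\Big\{\frac1{s(r+\mu_n)},\frac1{sb_n}\Big\},\tag{18}
$$

where the inequality uses (4). All other pairs get weight 0. A positive weight implies $r-1\le R$. The expected total weight, divided by $P$, is at least

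$$
(1-8\varepsilon)(1-\gamma)\sum_{n,\ell}x_{n,\ell}\big(u_n-\lambda(\ell-1)\big)\ge(1-8\varepsilon)(1-\gamma)\Phi.\tag{19}
$$

*The weight of a slot.* Let $A$ be the set of users of positive weight in a slot. By (6), typicality and (18), each group has weight at most $(1+\varepsilon)/s$. The users requesting a given file $n$ have total weight at most

$$
\frac{1+Kp_n+\varepsilon sb_n}{sb_n}\le u_n+\varepsilon+\frac1s.\tag{20}
$$

If $A$ requests at most one file, the slot therefore has weight at most $1+2\varepsilon$.

Otherwise let $k_0$ be the leader of $A$, and let $k_1$ be the leader of those users of $A$ that do not request $d_{k_0}$. Denote their files, indices and redundancies by $n_i,\tau_i,r_i$ for $i=0,1$. Put $t'=|\tau_0\setminus\tau_1|=|\tau_1\setminus\tau_0|$. We divide $A$ into four parts.

1. The users in $\mathcal G(\tau_0\cap\tau_1)$ have weight at most $(t-t')(1+\varepsilon)/s$.

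2. Each remaining user that requests neither $n_0$ nor $n_1$ lies outside $\mathcal G(\tau_i)$ for some $i$. By Lemma 3 there are fewer than $r_i$ such users for each $i$, and their packets have redundancy at least $r_i$. Their total weight is at most $2/s$.

3. The remaining users that request $n=n_0$ lie in $\mathcal G(\tau_1\setminus\tau_0)$ or outside $\mathcal G(\tau_1)$. There are at most $t'(1+\mu_n+\varepsilon b_n)$ of the first kind, and at most $r_1-1\le R$ of the second. By (17), (18) and $\mu_n/(sb_n)=u_n/\Lambda$, their weight is at most
$$
\frac{t'}\Lambda+\varepsilon+\frac{1+R/s}{b_n}\le\frac{t'}\Lambda+\varepsilon+\frac{4\delta}{u_n}.
$$
They also obey (20). Since $\min\{u_n,4\delta/u_n\}\le2\sqrt\delta$, their weight is at most $t'/\Lambda+\varepsilon+1/s+2\sqrt\delta$.

4. The same bound holds for the remaining users that request $n_1$, with the indices 0 and 1 exchanged.

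Because $\gamma\le1/2$, we have $2/\Lambda\le1/t$, and so $(t-t')/s+2t'/\Lambda\le1$. Every slot thus has weight at most

$$
1+3\varepsilon+4/s+4\sqrt\delta\le1+11\varepsilon.
$$

Together with (19), this gives $\mathbb E\,T\ge\frac{1-8\varepsilon}{1+11\varepsilon}(1-\gamma)\Phi\ge(1-19\varepsilon)(1-\gamma)\Phi$. ∎

### 3) Proof of Corollary 2

Let $\Gamma=\frac Ks\min_{\boldsymbol\ell}\sum_np_n/\ell_n$, with the minimum over feasible vectors. Then $\Gamma\ge K/(sK_T)$. For all $n$ and $\ell$,

$$
0\le\frac{Kp_n}{s\ell}-f_n(\ell)\le Kp_n\min\{1,Kp_n\}.
$$

With (5), this gives $\Phi\le\Gamma\le\Phi+1+\kappa K$, so $\Phi\sim\Gamma$.

Taking $B=C=\emptyset$ in (10) gives $T^\star\le(1-\gamma)(1+1/J)\Gamma+O(J)$ for every $J$.

For the lower bound, note that $s\mu_n\le Kp_n$. The last fraction in (16) is therefore at least $Kp_n/(s\ell)-(1+1/\theta)Kp_n\min\{1,Kp_n\}$. Hence

$$
T^\star\ge\frac{1-\gamma}{1+\theta}\big(\Phi-(1+1/\theta)\kappa K\big).
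$$

Choosing $J=\lceil\sqrt K\,\rceil$ and $\theta=\sqrt\kappa$ completes the proof. ∎
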